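# Labels versus Positive Pairs in the Kernel Regime: A Lower Bound for Every Base Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised learning (SSL) aims to replace labels by relations between unlabeled points. Kiani et al. (2022) solved a contrastive and a non-contrastive loss in closed form over the feature space of a base kernel. They also described an ideal outcome in which the resulting induced kernel has constant downstream complexity. We ask how close the best base kernel can come to this outcome. The data lie on $M$ known manifolds, which are split at random into two classes, and $n$ positive pairs are drawn within the classes. Suppose that the representation dimension is unconstrained and $M\log M\le n\lesssim M^{3/2}/\sqrt{\log M}$. We prove that, for every base kernel, every kernel machine on the induced kernel stays near chance unless it uses $\Omega(M^2/(n\log M))$ labels. This holds even if the labeled points and the coefficients are chosen with knowledge of the task. An explicit base kernel matches the bound up to the logarithm. In contrast, the minimum-norm solution of dimension two needs only two labels once $n\ge 2M\log M$.

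## 1 Introduction

Joint embedding methods learn from pairs of inputs that are known to be related (Chen et al., 2020; Bardes et al., 2022). A common explanation of their success is that the pairs link the points of a class into one connected set, after which a few labels identify the classes (HaoChen et al., 2021).

Kiani et al. (2022) brought this picture to kernel methods. Starting from a base kernel, they computed the induced kernel of the minimum-norm minimizer of an SSL loss. They showed that an induced kernel equal to the indicator of the connected sets has constant complexity. They conjectured that SSL is preferable when the relations are strong enough to connect the classes. Their construction accepts any base kernel, including neural tangent kernels, so one may hope to reach the ideal outcome by choosing this kernel well.

In this work, we show how much that choice can achieve when the representation dimension is unconstrained, as it is in their main experiments. Our setting favors SSL: positive pairs never cross classes, they connect each class, and the base kernel may be designed with full knowledge of the manifolds. Our contributions are:

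- We prove a lower bound on test error for both closed forms, every base kernel and every kernel machine. Up to a logarithm, the number of labels times the number of pairs must be $M^2$, for as many as $M^{3/2}/\sqrt{\log M}$ pairs.
- We show that, however many pairs are used, the complexity quantity of Kiani et al. stays of order at least $M$. Its ideal value is $2$, and the value $M$ is available without pretraining.
- We give one base kernel that attains the trade-off up to a logarithm for the contrastive loss. With dimension two, the same kernel and loss need two labels at a sample size where every unconstrained induced kernel needs $\Omega(M/\log^2M)$.

Section 2 reviews earlier work, Section 3 states the lower bounds, and Section 4 gives the examples. All proofs are in the appendices.

### 1.1 Notation and setup

Logarithms are natural, $\operatorname{sgn}(0)=+1$, and $C$ denotes an absolute constant that may change from line to line. For a symmetric matrix, $(\cdot)_+$ replaces the negative eigenvalues by zero.

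Let $\mu$ be a distribution without atoms on a Euclidean input space. The space is partitioned into an even number $M$ of sets $\mathcal X_1,\dots,\mathcal X_M$ of equal mass, which we call manifolds. The *task* $y$ is uniform among the vectors in $\{\pm1\}^M$ with zero sum, and $y(x)=y_c$ for $x\in\mathcal X_c$. A *positive pair* consists of two independent draws from $\mu$ conditioned on one uniformly chosen class, as in Arora et al. (2019). The SSL dataset $x_1,\dots,x_N$ consists of $n$ independent pairs. Thus $N=2n$, and the adjacency matrix $\mathbf A$ is that of a perfect matching.

A *base kernel* $k$ is any measurable, strictly positive definite kernel. It may depend on $\mu$, the partition and all sample sizes, but not on $y$. Let $\mathbf K_{s,s}=[k(x_a,x_{a'})]_{a,a'}$ and $\mathbf k_{s,x}=[k(x_a,x)]_a$. For representation dimension $K\ge N$, the induced kernels of Kiani et al. are

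$$
k^*(x,x')=\mathbf k_{s,x}^\top\mathbf K_{s,s}^{-1}\,\mathbf G\,\mathbf K_{s,s}^{-1}\mathbf k_{s,x'},\qquad
\mathbf G=\begin{cases}\mathbf I+\mathbf A&\text{(contrastive)},\\[2pt]
\big(\mathbf I-\tfrac1N\mathbf 1\mathbf 1^\top-\tfrac\beta2(\mathbf I-\mathbf A)\big)_+&\text{(non-contrastive)},\end{cases}
\tag{1}
$$

where $\beta>0$ is a fixed hyperparameter.

A *kernel machine with $m$ labels* is a function

$$
f=\alpha_0+\sum_{j=1}^m\alpha_j\,k^*(u_j,\cdot),\qquad \alpha_0,\dots,\alpha_m\in\mathbb R. \tag{2}
$$

The centers $u_j$ are taken from a pool that contains the $N$ SSL points and $M^2$ further independent draws from $\mu$. Centers and coefficients may be chosen in any way. This covers kernel regression, ridge regression and the SVM, with random or actively selected labels. The test error is $\operatorname{err}(f)=\mu\{x:\operatorname{sgn}f(x)\ne y(x)\}$.

## 2 Related works

The closed forms (1) come from variants of the spectral contrastive loss (HaoChen et al., 2021) and of VICReg (Bardes et al., 2022). Later work on kernel SSL describes training dynamics (Simon et al., 2023), the interaction between kernel and augmentation (Cabannes et al., 2023), and augmentations that produce a prescribed representation (Feigin et al., 2024).

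**Guarantees for SSL:** Arora et al. (2019), HaoChen et al. (2021) and Cabannes et al. (2023) bound the downstream error from above. Oberman (2026) obtains a fast rate in the number of labels with the inverse of a regularized graph Laplacian as the kernel. Our two-dimensional example uses the known mechanism behind the spectral guarantees, namely that the leading eigenvectors of a graph span the indicators of its components. We include it for comparison with the lower bound.

**Negative results for SSL:** The closest result is due to Saunshi et al. (2022). They show that, when augmentations are disjoint, *some* minimizer over an unrestricted function class performs near chance, and they conclude that inductive bias must be taken into account. We bound the error of the particular minimizer that the inductive bias selects, whichever kernel supplies that bias.

**Lower bounds for kernel methods:** Dimension and margin bounds (Ben-David et al., 2002; Kamath et al., 2020) apply to all kernels, provided that the kernel is chosen independently of the target. An induced kernel depends on the target through $\mathbf A$, which in our setting determines the two classes completely. To our knowledge, no earlier lower bound covers all induced kernels or gives their trade-off between labels and pairs.

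**Counting tools:** Cutting real variables at their quantiles, and counting the grid cells that a hyperplane crosses, is the downsampling idea of Harms and Yoshida (2020). We need a version that counts the joint sign patterns of $M$ hyperplanes on a grid that itself moves with the coefficients. We also use Pajor's (1985) form of the Sauer–Shelah lemma and the method of types (Csiszár, 1998).

## 3 Lower bounds for contrastive and non-contrastive kernels

Informally, each manifold is paired with about $n/M$ others, so a label should be able to inform about $n/M$ manifolds. Our main result says that no base kernel makes a label go much further.

**Theorem 3.1 (Labels versus pairs).** *There is an absolute constant $c_0>0$ with the following property. Let $\varepsilon\in(0,1/2)$, $m\ge1$, $n\ge M$ and $D=n/M+\log M$. Suppose that*

$$
m\le \frac{c_0\,\varepsilon^2M}{D\log M}\qquad\text{and}\qquad D^2\le\frac{c_0\,\varepsilon^{10}M}{\log M}. \tag{3}
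$$

*Fix any base kernel and either loss in (1). With probability at least $1-10/M$ over the task and the data, every kernel machine with $m$ labels has $\operatorname{err}(f)>1/2-\varepsilon$.*

The proof is in Appendix A.2. Since the centers and coefficients are arbitrary, the theorem also bounds from below the number of support vectors of an accurate machine trained on the entire labeled pool.

Let $m^*(n)$ be the least number of labels with which some base kernel and some kernel machine reach expected error $1/4$ under the contrastive loss. Theorem 3.1 with $\varepsilon=1/8$ and Proposition 4.1 below with $m=\lceil70+5M^2/n\rceil$ give the following.

**Corollary 3.2.** *There is an absolute constant $c_1>0$ such that, for large $M$ and $M\log M\le n\le c_1M^{3/2}/\sqrt{\log M}$,*

$$
c_1\,\frac{M^2}{n\log M}\;\le\;m^*(n)\;\le\;C\,\frac{M^2}{n}.
$$

### 3.1 Interpreting the lower bound

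On the SSL points, the kernel matrix of $k^*$ is $\mathbf G$, which follows each pair for one step. Any further propagation must come from the way the base kernel extends $\mathbf G$ to new points. We assume nothing about this extension. In particular $\mathbf K_{s,s}$ may be arbitrarily ill-conditioned, and a single value of $k^*$ may depend on the whole matching.

The proof uses only that a machine sees the matching through one vector $\mathbf A\mathbf v$, where $\mathbf v$ ranges over a space of dimension at most $m$. We sort the points by $\mathbf v$ into $L$ bins and record, for each point, the bin of its partner. If $L$ is a large multiple of $D$, this record leaves few possibilities for the predictions. If $L^2\log M$ and $mD\log M$ are small compared with $M$, the record says little about the task. The conditions (3) allow both at once.

### 3.2 Downstream complexity

Kiani et al. assess a kernel on $m$ labeled points through

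$$
s_m(\mathbf K)=\frac{\operatorname{Tr}\mathbf K}{m}\;\mathbf y^\top\mathbf K^{+}\mathbf y,
$$

where $\mathbf y$ is the vector of labels and $\mathbf K^+$ is the pseudo-inverse. We set $s_m=\infty$ when $\mathbf y$ is outside the range of $\mathbf K$. Their generalization bound is of order $\sqrt{s_m/m}$.

By their Proposition 3.3, the indicator of a common class has $s_m=2$. The indicator of a common manifold, which needs no pretraining, has $s_m\le M$. The next result has no upper limit on $n$.

**Proposition 3.3 (The ideal outcome is not reached).** *For every $\delta>0$ there are $c_\delta>0$ and $n_\delta$, depending only on $\delta$, such that the following holds for all $n\ge n_\delta$. Fix any base kernel, either loss, and inputs $u_1,\dots,u_m$ with at most $q$ in each manifold. With probability at least $1-\delta$, their induced kernel matrix satisfies $s_m(\mathbf K^*)\ge c_\delta\,m/q$.*

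With equally many labels in each manifold, this gives $s_m(\mathbf K^*)\ge c_\delta M$. The proof is in Appendix A.3.

## 4 Examples

Both examples use the contrastive loss and the base kernel

$$
k_\lambda(x,x')=\mathbb 1[x,x'\text{ lie in the same manifold}]+\lambda\,\mathbb 1[x=x'],\qquad\lambda>0 .
$$

Their proofs are in Appendix B.

### 4.1 Attaining the trade-off

**Proposition 4.1.** *Let $M\ge8$ and $m\le M$, and let $u_1,\dots,u_m$ be independent draws from $\mu$. With base kernel $k_\lambda$, the machine $f=\sum_jy(u_j)\,k^*(u_j,\cdot)$ satisfies*

$$
\mathbb E\operatorname{err}(f)\le e^{-m/32}+e^{-mn/(2M^2)} .
$$

### 4.2 Reducing the representation dimension

For $K<N$, Kiani et al. keep $K$ leading eigenvectors of $\mathbf G$. The top eigenvalue of $\mathbf I+\mathbf A$ has multiplicity $n$, so for $K<n$ the loss alone does not say which eigenvectors to keep. The norm decides, and its choice depends on $\mathbf A$ nonlinearly. Such a solution can escape Theorem 3.1.

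**Proposition 4.2.** *Let $M\ge4$ and $n\ge2M\log M$. There is $\lambda=\lambda(M,n)>0$ such that the following holds with probability at least $1-2/M$. Let $k^*$ be the induced kernel of any minimum-norm minimizer of $\|\mathbf Z\mathbf Z^\top-(\mathbf I+\mathbf A)\|_F^2$, with base kernel $k_\lambda$ and representations $\mathbf Z\in\mathbb R^{N\times2}$. Let $u_+$ and $u_-$ be points of the positive and negative class outside the SSL dataset. Then $k^*(u_+,\cdot)-k^*(u_-,\cdot)$ has test error zero.*

At $n=\lceil2M\log M\rceil$, dimension two therefore needs two labels, while unconstrained dimension needs $\Omega(M/\log^2M)$ labels for every base kernel.

## 5 Discussion

Pairs that connect the classes are not enough for the unconstrained closed forms to reach the ideal outcome. In the range of Corollary 3.2, the saving in labels is proportional to the number of pairs per manifold, up to a logarithm, and no choice of base kernel changes this. Kiani et al. observed empirically that lowering the representation dimension reduces overfitting. Our results show that its benefit can be nearly a factor of $M$ in labels, and that no downstream regularization of a kernel machine can substitute for it.

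A factor $\log M$ remains between our upper and lower bounds. For $n$ between about $M^{3/2}$ and $M^2$, we bound the complexity $s_m$ but not the test error. The two can differ, since Proposition 4.1 gives small error from constantly many labels once $n$ is of order $M^2$. We also do not treat more than two views per sample, or training over several batches.

## A Deferred proofs

### A.1 The induced kernel and the law of the data

We number the SSL points in a uniformly random order, which does not change $k^*$. Let $\pi(a)$ be the partner of $a$, so that $(\mathbf A\mathbf v)_a=v_{\pi(a)}$. A matching *respects* $y$ if it joins only points of the same class.

**Lemma A.1 (Common form).** *For both losses,*

$$
k^*(x,x')=\boldsymbol\ell(x)^\top(\mathbf I+b\mathbf A)\,\boldsymbol\ell(x'),
$$

*where $b\in[0,1]$ is a constant and $\boldsymbol\ell(x)\in\mathbb R^N$ is determined by $x$ and the list $x_1,\dots,x_N$, without reference to $\pi$.*

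*Proof.* For the contrastive loss, take $b=1$ and $\boldsymbol\ell(x)=\mathbf K_{s,s}^{-1}\mathbf k_{s,x}$.

For the non-contrastive loss, put $\eta=\max(1-\beta,0)$ and $\mathbf P_N=\mathbf I-\frac1N\mathbf 1\mathbf 1^\top$. The matrix $\mathbf G$ has eigenvalue $0$ on $\mathbf 1$, eigenvalue $1$ on the rest of the $(+1)$-eigenspace of $\mathbf A$, and eigenvalue $\eta$ on the $(-1)$-eigenspace. Hence $\mathbf G=\frac{1+\eta}2\mathbf P_N(\mathbf I+b\mathbf A)\mathbf P_N$ with $b=\frac{1-\eta}{1+\eta}$. Take $\boldsymbol\ell(x)=\sqrt{(1+\eta)/2}\,\mathbf P_N\mathbf K_{s,s}^{-1}\mathbf k_{s,x}$. ∎

For the analysis, draw one independent test point $w_c$ from $\mu$ conditioned on $\mathcal X_c$, for each $c\in[M]$. Let $\Xi$ collect the list $x_1,\dots,x_N$, the rest of the pool, and the test points. Let $\mathbb P$ be the true law. Let $\mathbb Q$ be the law of $(y,\Xi)$ obtained by instead drawing the $x_a$ independently from $\mu$.

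Under $\mathbb Q$, the task is independent of $\Xi$. It is a vector of independent signs conditioned on an event of probability at least $1/(M+1)$. Tail bounds for independent signs therefore hold for $y$ at the cost of a factor $M+1$.

**Lemma A.2 (Change of measure).**

1. *Given $(y,\Xi)$, the matching $\pi$ is uniform among the perfect matchings that respect $y$.*
2. *The law of $(y,\Xi)$ has a density $\rho$ with respect to $\mathbb Q$, and $\mathbb P(\rho>NM)\le1/M$.*
3. *For every $\delta>0$ there are $R$ and $n_0$, depending only on $\delta$, with $\mathbb P(\rho>R)\le\delta$ for all $n\ge n_0$.*

*Proof.* A positive pair has density $2\cdot\mathbb 1[y(x)=y(x')]$ with respect to $\mu\otimes\mu$. So $(y,\Xi,\pi)$ has density $2^n\,\mathbb 1[\pi\text{ respects }y]$ with respect to the product of $\mathbb Q$ and the uniform law on matchings. This proves part 1.

Suppose that $2j$ of the SSL points are positive. Averaging over $\pi$ gives

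$$
\rho=2^n\,\frac{(2j-1)!!\,(2n-2j-1)!!}{(2n-1)!!}=\frac{2^{-n}\binom nj}{2^{-2n}\binom{2n}{2j}} .
$$

Under $\mathbb P$, the value $j$ has probability $p_j=2^{-n}\binom nj$. Since $\binom{2n}{2j}\ge\binom nj^2$, we have $\rho\le1/p_j$. Thus $\mathbb P(\rho>NM)\le(n+1)/(NM)\le1/M$.

Finally, write $j=(n+\zeta\sqrt n)/2$, so that $\mathbb E\zeta^2=1$. By the de Moivre–Laplace theorem, $\rho=(\sqrt2+o(1))\,e^{\zeta^2/2}$ as $n\to\infty$, uniformly for $|\zeta|\le\delta^{-1/2}$. Chebyshev's inequality gives part 3. ∎

### A.2 Proof of the lower bound

We begin with a standard fact.

**Lemma A.3 (Sign patterns).** *The number of sign vectors taken by a finite family of real linear forms is at most the number of its linearly independent subfamilies, including the empty one. In particular, $p$ forms on $\mathbb R^d$ take at most $(p+1)^d$ sign vectors.*

*Proof.* Pajor's lemma states that a set of $\pm1$ vectors has at most as many elements as there are coordinate sets that it shatters. It suffices to show that a dependent subfamily is not shattered. Write the dependence as $\sum_ir_i\phi_i=0$ with some $r_i<0$. Consider the pattern with $\phi_i\ge0$ where $r_i\ge0$, and $\phi_i<0$ where $r_i<0$. It would make the sum positive, so it does not occur. ∎

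**Parameters.** Put

$$
d=m+2,\qquad z=\varepsilon^2/16,\qquad L=\lceil2D/z^2\rceil,\qquad \Phi=(L^2+Dd)\log M .
$$

Then $L\le513D/\varepsilon^4$ and $N\le2DM$. For small $c_0$, the conditions (3) force $M$ to be large and give

$$
\max(D,1/z)\le L\le M\le N\le M^2,\qquad \frac N{zL}\le zM,\qquad \Phi\le Cc_0\,\varepsilon^2M. \tag{4}
$$

**Linear forms.** Fix $\Xi$ and centers $u_1,\dots,u_m$. For $\theta=(\alpha_0,\dots,\alpha_m,\gamma)\in\mathbb R^d$ and $\mathbf t\in\mathbb R^N$, define

$$
\mathbf v(\theta)=\sum_{j=1}^m\alpha_j\boldsymbol\ell(u_j)+\gamma\,(1,2,\dots,N)^\top,\qquad
F_c(\mathbf t,\theta)=\alpha_0+\boldsymbol\ell(w_c)^\top\big(\mathbf v(\theta)+b\,\mathbf t\big).
$$

By Lemma A.1, the machine (2) satisfies $f(w_c)=F_c(\mathbf A\mathbf v(\theta),\theta)$ with $\gamma=0$. Let $\hat y=(\operatorname{sgn}f(w_c))_{c\in[M]}$.

A small increase of $\alpha_0$ makes all these values nonzero and keeps their signs. A small $\gamma\neq0$ then makes the coordinates of $\mathbf v(\theta)$ distinct, again keeping the signs. So for every machine there is a $\theta$ such that

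$$
\hat y_c=\operatorname{sgn}F_c(\mathbf A\mathbf v(\theta),\theta)\ \text{ for all }c,\qquad \mathbf v(\theta)\text{ has distinct coordinates}. \tag{5}
$$

**Schemes.** A *scheme* is a choice of centers together with an ordering of $[N]$ in which the coordinates of some $\mathbf v(\theta)$ strictly increase. The set of schemes is determined by $\Xi$. By Lemma A.3 applied to the forms $v_a-v_{a'}$, the number of schemes is at most

$$
(N+M^2)^m\,N^{2d}\le M^{7d}.
$$

For each scheme, cut the ordering by a fixed rule into $L$ consecutive bins whose sizes differ by at most one. Let $\kappa(a)\in[L]$ be the bin of $a$. The *record* of a matching $\pi$ is $\tau=\kappa\circ\pi\in[L]^N$.

For a given scheme, let $\mathcal S$ be the set of all pairs $(\kappa\circ\pi,\hat y)$ with $\hat y$ as in (5). Here $\theta$ ranges over the parameters that produce the scheme's ordering, and $\pi$ ranges over *all* perfect matchings. Thus $\mathcal S$ is determined by $\Xi$ and the scheme, and does not depend on $y$.

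**Lemma A.4 (Few predictions per record).** *For every scheme, $|\mathcal S|\le L^N\,(NL/z)^d\,e^{2zM}$.*

*Proof.* Let $a_i$ be the first element of bin $i$. On $\mathbb R^{N+d}$, consider the $M$ forms $F_c$ and the *grid forms*

$$
T_{a,i}(\mathbf t,\theta)=t_a-v_{a_i}(\theta),\qquad a\in[N],\quad 2\le i\le L .
$$

Suppose that $\theta$ produces the ordering and $\mathbf t=\mathbf A\mathbf v(\theta)$. Then $T_{a,i}\ge0$ exactly when $\kappa(\pi(a))\ge i$. So the signs of all the forms determine $(\tau,\hat y)$. By Lemma A.3, it suffices to count the independent subfamilies.

Take an independent subfamily whose grid forms involve exactly $j$ indices $a$. These grid forms lie in a space of dimension $j+d$. They therefore consist of one form for each of the $j$ indices and at most $d$ others. This leaves at most $\binom Nj(L-1)^j(NL)^d$ choices.

The subfamily contains at most $N+d-j$ of the forms $F_c$. Since $z\le1$, the number of choices for those is at most

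$$
\sum_{r\le N+d-j}\binom Mr\le z^{-(N+d-j)}(1+z)^M .
$$

Multiplying and summing over $j$ gives

$$
|\mathcal S|\le(NL/z)^d(1+z)^M\,(L-1+1/z)^N\le L^N(NL/z)^d\exp\Big(zM+\frac N{zL}\Big).
$$

Now apply (4). ∎

For a scheme and $\tau\in[L]^N$, write $p(\tau)=\mathbb P(\kappa\circ\pi=\tau\mid y,\Xi)$.

**Lemma A.5 (Records are nearly uniform).** *With probability at least $1-4/M$, we have $\rho\le NM$, and for every scheme the observed record satisfies $p(\kappa\circ\pi)\le L^{-N}e^{C\Phi}$.*

*Proof.* **Step 1: the probability of a record.** Fix $y$, $\Xi$, a scheme, and $\tau$ with $p(\tau)>0$. Let $N_{\sigma ij}$ count the indices $a$ with $y(x_a)=\sigma$, $\kappa(a)=i$ and $\tau_a=j$. Let $N_\sigma$ count the points of class $\sigma$. The table $(N_{\sigma ij})$ is symmetric in $i$ and $j$, and the numbers $N_{\sigma ii}$ and $N_\sigma$ are even.

View $N_{\sigma ij}/N$ as the law of a triple $(\sigma,i,j)$. Define the conditional entropy and the conditional mutual information

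$$
h=H(i\mid\sigma)=H(j\mid\sigma),\qquad \iota=I(i;j\mid\sigma).
$$

The quantity $h$ does not depend on $\tau$.

We use the bound $r!\le N(r/e)^r$ for $0\le r\le N$. For even $r$, we also use

$$
(r/e)^{r/2}\le(r-1)!!\le\sqrt{r!}\,,
$$

where the lower bound follows from $\log(2i-1)\ge\frac12\int_{2i-2}^{2i}\log x\,dx$.

A respecting matching has record $\tau$ exactly when it matches the indices of type $(\sigma,i,j)$ to those of type $(\sigma,j,i)$. By Lemma A.2,

$$
\begin{aligned}
p(\tau)&=\prod_\sigma\frac{\prod_{i<j}N_{\sigma ij}!\,\prod_i(N_{\sigma ii}-1)!!}{(N_\sigma-1)!!}
\le\prod_\sigma\frac{\prod_{i,j}\sqrt{N_{\sigma ij}!}}{(N_\sigma/e)^{N_\sigma/2}}\\
&\le N^{L^2}e^{-nH(i,j\mid\sigma)}=N^{L^2}e^{-Nh+n\iota}.
\end{aligned} \tag{6}
$$

It remains to show that $n\iota$ and $N(\log L-h)$ are at most $C\Phi$ for all schemes.

**Step 2: the term $\iota$.** The number of vectors $\tau$ with a given table is a product of multinomial coefficients. It is at most $e^{NH(j\mid\sigma,i)}=e^{N(h-\iota)}$. By (6), each table therefore has conditional probability at most $N^{L^2}e^{-n\iota}$.

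There are at most $(N+1)^{2L^2}$ tables and $M^{7d}$ schemes. By a union bound, except with probability $1/M$, every scheme has

$$
n\iota\le C(L^2+d)\log M\le C\Phi .
$$

**Step 3: the term $h$.** Let $B_i$ be the size of bin $i$, and let $g_i=\sum_{\kappa(a)=i}y(x_a)$. We have

$$
\log L-h=\big(\log L-H(i)\big)+I(i;\sigma)\le\big(\log L-H(i)\big)+\big(\log2-H(\sigma\mid i)\big).
$$

The two terms on the right are relative entropies from uniform laws. Bounding each by the corresponding $\chi^2$ divergence gives

$$
N(\log L-h)\le\frac{L^2}N+\sum_{i=1}^L\frac{g_i^2}{B_i}.
$$

Let $\mathbf E\in\{0,1\}^{N\times M}$ record the manifold of each SSL point. Let $\boldsymbol\Pi_\kappa$ be the orthogonal projection onto the vectors that are constant on bins. The last sum equals $y^\top\mathbf E^\top\boldsymbol\Pi_\kappa\mathbf E\,y$. The matrix in this quadratic form has rank at most $L$. Its norm is at most $\|\mathbf E\|^2=\Delta$, the largest number of SSL points in a manifold. Hence

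$$
N(\log L-h)\le L+\Delta\,\|\boldsymbol\Pi y\|^2, \tag{7}
$$

where $\boldsymbol\Pi$ is an orthogonal projection of rank at most $L$ determined by $\Xi$ and the scheme.

We first bound $\Delta$. The first members of the $n$ pairs are independent draws from $\mu$, and so are the second members. A $\mathrm{Bin}(n,1/M)$ variable $X$ has $\mathbb Ee^X\le e^{2n/M}$, so $\mathbb P(X>3D)\le M^{-3}$. Thus $\Delta\le6D$, except with probability $2/M^2\le1/M$.

Next, let $\xi$ be a vector of independent signs and let $\omega$ be a standard Gaussian vector. Then

$$
\mathbb Ee^{\|\boldsymbol\Pi\xi\|^2/4}=\mathbb Ee^{\langle\boldsymbol\Pi\omega,\xi\rangle/\sqrt2}\le\mathbb Ee^{\|\boldsymbol\Pi\omega\|^2/4}\le2^{L/2}.
$$

Changing measure to $\mathbb Q$, we obtain for all $r>0$

$$
\mathbb P\big(\rho\le NM,\ \text{some scheme has }\|\boldsymbol\Pi y\|^2>r\big)\le NM\,(M+1)\,M^{7d}\,2^{L/2}e^{-r/4}.
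$$

This is at most $1/M$ for $r=C(L+d\log M)$. Also $\mathbb P(\rho>NM)\le1/M$ by Lemma A.2.

Outside these three events, (7) and $D\le L$ give $N(\log L-h)\le C\Phi$. Substituting this bound and Step 2 into (6) proves the lemma. ∎

We can now combine the two lemmas.

*Proof of Theorem 3.1.* Let $\mathcal E$ be the event that some machine has $\langle y,\hat y\rangle\ge\varepsilon M$. Let $\mathcal G$ be the event of Lemma A.5. On $\mathcal E$, by (5), there are a scheme and a pair $(\tau,\hat y)\in\mathcal S$ with $\kappa\circ\pi=\tau$ and $\langle y,\hat y\rangle\ge\varepsilon M$. Take a union bound conditionally on $(y,\Xi)$, and then change measure:

$$
\mathbb P(\mathcal E\cap\mathcal G)\le NM\cdot L^{-N}e^{C\Phi}\cdot\mathbb E_{\mathbb Q}\sum_{\text{schemes}}\ \sum_{(\tau,\hat y)\in\mathcal S}\mathbb 1\big[\langle y,\hat y\rangle\ge\varepsilon M\big].
$$

The index sets of the two sums are determined by $\Xi$, which is independent of $y$ under $\mathbb Q$. By Hoeffding's inequality, each indicator has conditional expectation at most $(M+1)e^{-\varepsilon^2M/2}$.

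Now apply Lemma A.4. The factors $L^N$ and $L^{-N}$ cancel, and $2zM=\varepsilon^2M/8$. The product $NM(M+1)M^{7d}(NL/z)^d$ is at most $e^{C\Phi}$. By (3) and (4), for small enough $c_0$,

$$
\mathbb P(\mathcal E\cap\mathcal G)\le e^{C\Phi-3\varepsilon^2M/8}\le e^{-\varepsilon^2M/4}\le1/M .
$$

Hence $\mathbb P(\mathcal E)\le5/M$.

Finally, condition on everything except the test points, and suppose that some machine $f$ has $\operatorname{err}(f)\le1/2-\varepsilon$. For this $f$, the quantity $\langle y,\hat y\rangle$ is a sum of $M$ independent $\pm1$ variables, and its mean is at least $2\varepsilon M$. By Hoeffding's inequality, $\mathcal E$ then has conditional probability at least $1-e^{-\varepsilon^2M/2}\ge1/2$. So such a machine exists with probability at most $2\,\mathbb P(\mathcal E)\le10/M$. ∎

The proof uses the base kernel only through Lemma A.1. It therefore also covers a ridge term added to $\mathbf K_{s,s}$, and base kernels fitted to the unlabeled points without using their pairing.

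### A.3 Proof of the complexity bound

We need one estimate for random matchings.

**Lemma A.6.** *Let $\mathbf A$ be the adjacency matrix of a uniform perfect matching on $r\ge4$ points. Let $T>0$, and let $\mathbf S\succeq0$ be fixed with $\operatorname{Tr}\mathbf S\le T$. Then $\mathbb P(\operatorname{Tr}(\mathbf A\mathbf S)<-T/4)\le80/(r-1)$.*

*Proof.* Since $\mathbf A=\mathbf P_r\mathbf A\mathbf P_r+\frac1r\mathbf 1\mathbf 1^\top$, replacing $\mathbf S$ by $\mathbf P_r\mathbf S\mathbf P_r$ increases neither $\operatorname{Tr}(\mathbf A\mathbf S)$ nor $\operatorname{Tr}\mathbf S$. So we may assume that the rows of $\mathbf S$ sum to zero.

One edge is present with probability $1/(r-1)$. Two disjoint edges are present with probability $1/((r-1)(r-3))$. Two distinct edges that share a point are never both present. By inclusion–exclusion and the zero row sums,

$$
\sum_{a,a',e,e'\text{ distinct}}S_{aa'}S_{ee'}=(\operatorname{Tr}\mathbf S)^2-4\sum_aS_{aa}^2+2\sum_{a\ne a'}S_{aa'}^2\le3T^2,
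$$

where we used $\|\mathbf S\|_F\le\operatorname{Tr}\mathbf S$. Therefore

$$
\mathbb E\big[\operatorname{Tr}(\mathbf A\mathbf S)^2\big]\le\frac{2T^2}{r-1}+\frac{3T^2}{(r-1)(r-3)}\le\frac{5T^2}{r-1}.
$$

Markov's inequality completes the proof. ∎

*Proof of Proposition 3.3.* Let $\boldsymbol\Lambda$ have rows $\boldsymbol\ell(u_j)^\top$, and put $T=\|\boldsymbol\Lambda\|_F^2$. Then $\mathbf K^*=\boldsymbol\Lambda(\mathbf I+b\mathbf A)\boldsymbol\Lambda^\top$. If $\mathbf y$ is outside the range of $\mathbf K^*$, and in particular if $T=0$, there is nothing to prove. Otherwise, Cauchy–Schwarz gives $m^2\le(\mathbf y^\top\mathbf K^{*+}\mathbf y)(\mathbf y^\top\mathbf K^*\mathbf y)$. Since $\mathbf I+b\mathbf A\preceq2\mathbf I$,

$$
s_m(\mathbf K^*)\ge\frac{m\operatorname{Tr}\mathbf K^*}{2\|\boldsymbol\Lambda^\top\mathbf y\|^2}. \tag{8}
$$

For the denominator, choose $R$ from Lemma A.2 with $\mathbb P(\rho>R)\le\delta/3$. The task has covariance $\frac M{M-1}\mathbf P_M\preceq2\mathbf I$, so $\mathbb E\,\mathbf y\mathbf y^\top\preceq2q\mathbf I$. As $\boldsymbol\Lambda$ is determined by $\Xi$, we get $\mathbb E_{\mathbb Q}[\|\boldsymbol\Lambda^\top\mathbf y\|^2\mid\Xi]\le2qT$. By Markov's inequality and a change of measure,

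$$
\|\boldsymbol\Lambda^\top\mathbf y\|^2\le6RqT/\delta
$$

with probability at least $1-2\delta/3$.

For the numerator, write $\operatorname{Tr}\mathbf K^*=T+b\sum_\sigma\operatorname{Tr}(\mathbf A_\sigma\mathbf S_\sigma)$. Here $\mathbf A_\sigma$ and $\mathbf S_\sigma$ are the principal submatrices of $\mathbf A$ and $\boldsymbol\Lambda^\top\boldsymbol\Lambda$ on class $\sigma$. Given $(y,\Xi)$, each $\mathbf A_\sigma$ is a uniform perfect matching. Both classes contain at least $n/2$ points, except with probability $2e^{-n/8}$. By Lemma A.6, $\operatorname{Tr}\mathbf K^*\ge T/2$ with probability at least $1-\delta/3$ once $n\ge n_\delta$.

Substituting both bounds into (8) gives $s_m(\mathbf K^*)\ge\frac{\delta}{24R}\cdot\frac mq$. ∎

## B Proofs for the examples

Let $\mathbf 1_c\in\mathbb R^N$ be the indicator of the SSL points in $\mathcal X_c$, and let $n_c$ be their number. For the base kernel $k_\lambda$, almost surely $\mathbf K_{s,s}=\lambda\mathbf I+\sum_c\mathbf 1_c\mathbf 1_c^\top$. Hence, for $x\in\mathcal X_c$ outside the SSL dataset,

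$$
\mathbf K_{s,s}^{-1}\mathbf k_{s,x}=\frac{\mathbf 1_c}{n_c+\lambda},\qquad
\lambda\mathbf K_{s,s}^{-1}=\mathbf I-\mathbf S_\lambda,\qquad
\mathbf S_\lambda=\sum_c\frac{\mathbf 1_c\mathbf 1_c^\top}{n_c+\lambda}. \tag{9}
$$

### B.1 Attaining the trade-off

*Proof of Proposition 4.1.* For new points $x\in\mathcal X_c$ and $u\in\mathcal X_{c'}$, equation (9) shows that $k^*(u,x)$ is a positive multiple of $\mathbf 1_{c'}^\top(\mathbf I+\mathbf A)\mathbf 1_c$. This is nonnegative, it vanishes across classes, and it is positive if a pair joins the two manifolds. So $x$ is classified correctly whenever a pair joins $\mathcal X_c$ to a manifold that contains a labeled point.

Fix $y$ and $c$. Let $J$ count the other manifolds of the same class that contain a labeled point. While fewer than $m/8$ of them have been hit, the next labeled point hits a new one with probability at least $(M/2-1-m/8)/M\ge1/4$. By the Chernoff bound,

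$$
\mathbb P(J<m/8)\le\mathbb P\big(\mathrm{Bin}(m,1/4)<m/8\big)\le e^{-m/32}.
$$

Each pair independently joins $\mathcal X_c$ to one of these $J$ manifolds with probability $4J/M^2$. When $J\ge m/8$, the probability that no pair does so is at most $e^{-mn/(2M^2)}$. ∎

### B.2 Reducing the representation dimension

*Proof of Proposition 4.2.* Join two manifolds if some pair has a point in each. Consider a set of $j\le M/4$ manifolds within one class. A pair joins this set to the rest of its class with probability $\frac{2j}M(1-\frac{2j}M)\ge j/M$. So the probability that some class is disconnected is at most

$$
2\sum_{j\ge1}(M/2)^je^{-nj/M}\le2\sum_{j\ge1}(2M)^{-j}\le2/M .
$$

Assume that both classes are connected. In particular, every $n_c$ is positive.

The matrix $\mathbf I+\mathbf A$ is twice the projection onto the space $\mathcal V$ of vectors that are constant on pairs. The minimizers of the loss are therefore $\mathbf Z=\sqrt2\,\mathbf U$, where $\mathbf U$ has two orthonormal columns in $\mathcal V$. The least-norm map with values $\mathbf Z$ is $x\mapsto\mathbf Z^\top\mathbf K_{s,s}^{-1}\mathbf k_{s,x}$, and its squared norm is $\operatorname{Tr}(\mathbf Z^\top\mathbf K_{s,s}^{-1}\mathbf Z)$. By (9), minimizing this norm amounts to maximizing $\operatorname{Tr}(\mathbf U^\top\mathbf S_\lambda\mathbf U)$.

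As $\lambda\to0$, the matrix $\mathbf S_\lambda$ tends to the projection $\mathbf S_0$ onto the vectors that are constant on manifolds. We have $\operatorname{Tr}(\mathbf U^\top\mathbf S_0\mathbf U)\le2$, with equality exactly when the columns of $\mathbf U$ are constant on manifolds as well as on pairs. By connectivity, this means that they span the two class indicators.

By compactness, $\mathbf U\mathbf U^\top$ therefore tends to the projection onto that span, uniformly over the maximizers. By (9), for new points,

$$
k^*(x,x')\longrightarrow\frac{2}{N_{y(x)}}\,\mathbb 1[y(x)=y(x')],
$$

where $N_\sigma$ is the number of SSL points of class $\sigma$.

These quantities depend only on the task, the matching, and the manifolds in which the points lie. For given $M$ and $n$ there are finitely many such configurations. Hence a single $\lambda(M,n)>0$ makes $k^*(u_+,x)-k^*(u_-,x)$ nonzero with sign $y(x)$, for every new point $x$ and every configuration in which both classes are connected. ∎
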